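# What Regrets Reveal: The Identifiability Limit of Federated Causal Discovery with Unknown Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

In regret-based federated causal discovery, clients subject to unknown interventions report only score differences between candidate graphs. The $\Phi$-Markov equivalence class has been proposed as the most that such reports can identify. We determine the true limit, which is much finer. For linear Gaussian models, we characterize exactly when two federations produce the same regrets, for any number of clients and any mixture of structural and parametric interventions. Regrets identify what pooled data would identify if certain shared mechanisms, singled out by a cycle condition, were counted as intervened upon. Under a mild graphical condition, nothing is lost. The main tool is a test of invariance across clients that uses only regrets and remains valid under latent confounding. Given an observational client and bounded in-degree, a one-round, differentially private, polynomial-time algorithm attains the limit. We also give an exact characterization for categorical data with unrestricted alphabets, where regrets lose considerably more.

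## 1 Introduction

Observational data identify a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC), represented by a completed partially directed acyclic graph (CPDAG). Data from several sites can identify more, because some mechanisms change between sites and others do not. Exploiting this normally requires comparing conditional distributions across sites, which institutions such as hospitals may be unable to do.

Federated Causal Discovery (FCD) restricts what leaves each site. In PERI (Mian et al., 2023), a client releases only *regrets*, which measure how much worse a candidate graph scores than its own best graph. Baldo and Assaad (2025) extend this approach to unknown client-level interventions. Their algorithm, I-PERI, collects the orientations that appear when interventions delete edges, and returns a $\Phi$-CPDAG. They state, without proof, that the corresponding class is the best that a private exchange of regrets can recover. In particular, interventions that delete no edge would be useless.

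The claim is plausible. Regrets do not change when a client rescales a variable, so they cannot even tell whether two clients have the same variance for it. In this paper we show that the claim is nevertheless false, and we determine what regrets do identify. When a variable occurs in two regressions, its unknown scale cancels from the ratio of its two coefficients. The square of this ratio is computable from regrets. We prove that it agrees between two clients only if *both* regressions are invariant.

Earlier work characterizes equivalence under unknown interventions when distributions can be compared directly (Tian and Pearl, 2001; Squires et al., 2020; Jaber et al., 2020; Gamella et al., 2022). The closest result is that of Mascaro and Castelletti (2023), who allow interventions to change parent sets and assume an observational environment. These works, like methods based on regression invariance (Peters et al., 2016; Ghassami et al., 2017), need common units across sites. Chang and Taskin (2026) exploit differences between the graphs of several datasets with a common causal order, as I-PERI does, but do not use shared mechanisms. Cancelling an unknown scale with a ratio of coefficients is a familiar device for comparing logit models across groups (Hoetker, 2007). To our knowledge, the converse above and the equivalence classes below are new.

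We make four contributions:

- We prove that a ratio of regret statistics certifies invariance, even with arbitrary latent confounders (Theorem 3.1).
- We characterize exactly what regrets identify in causally sufficient linear Gaussian federations, with or without an observational client (Theorem 3.3). This is the main result.
- We give a differentially private one-round algorithm that attains this limit (Theorem 3.5).
- We characterize the corresponding class for categorical data (Theorem 3.6).

Section 2 fixes the setting and Section 3 states the results. Section 4 works through examples and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries & Problem Setup

**Causal Graphs.** The observed variables are indexed by $\mathbb V=\{1,\dots,d\}$. The causal DAG $G$ has vertex set $\mathbb V$, except in Section 3.1, where it may also have latent vertices. We write $Pa_j$ for the parents of $j$ in $G$ and $Fa_j=Pa_j\cup\{j\}$. An edge $i\to j$ is *covered* if $Pa_j=Fa_i$.

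Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). If two equivalent DAGs differ, then some edge on which they disagree is covered in the first, and reversing it gives another equivalent DAG (Chickering, 1995).

**Interventions.** We use the general interventions of Baldo and Assaad (2025).

**Definition 2.1 (Federation).** A *federation* $F$ consists of a DAG $G$ and, for each client $k\in\{1,\dots,K\}$, a target set $\Phi^k$ and a DAG $G_k$. The graph $G_k$ is obtained from $G$ by deleting some edges, possibly none, that point into $\Phi^k$. Each edge of $G$ belongs to at least one $G_k$. We write
$$N_j=\{k: j\notin\Phi^k\}.$$

The clients in $N_j$ share one *baseline* mechanism for $j$. Every other client has its own mechanism for $j$. An intervention is *parametric* if it deletes no edge. The following assumption is used only where stated.

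**Assumption 2.1.** Some client $o$, whose identity may be unknown, has $\Phi^o=\emptyset$.

**Linear Gaussian Models.** A mechanism for $j$ is a vector $m_j$ supported on $j$ and its parents, with $m_j(j)\ne0$. It specifies the equation $m_j^\top X=\eta_j$, where the noises $\eta_j$ are independent standard Gaussians. The covariance matrix $\Sigma^k$ of client $k$ is the inverse of $\sum_j m_jm_j^\top$, summed over the mechanisms that this client uses.

The parameter $\theta$ lists the entries of all mechanisms in use. We call $\theta$ *generic* if these entries are algebraically independent over $\mathbb Q$, which holds for Lebesgue-almost every $\theta$. A rational identity over $\mathbb Q$ that holds at one generic parameter holds identically. Since d-separation is sound and complete for linear Gaussian models (Spirtes et al., 2000), a generic parameter makes each client faithful to its graph.

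**Regrets.** The population regret of a DAG $H$ on $\mathbb V$ at client $k$ is
$$R_k(H)=\sum_{j\in\mathbb V}h_k\big(X_j\mid X_{Pa^H_j}\big)-h_k(X_{\mathbb V}),$$
where $h_k$ is entropy under that client's distribution. Under causal sufficiency, this is the per-sample limit of the BIC regret of PERI. The *regret profile* is the array $(R_k(H))_{k,H}$.

For $i\in S$, let $H_{i,S}$ be the graph whose only edges point from $S\setminus\{i\}$ into $i$, and let $H_\emptyset$ be the empty graph. Then
$$g_k(i,S):=R_k(H_\emptyset)-R_k(H_{i,S})=I_k\big(X_i;X_{S\setminus\{i\}}\big).\tag{1}$$
The profile therefore determines all conditional mutual informations. Under faithfulness it determines the client CPDAGs, and hence the masks used by I-PERI.

## 3 Identifiability from Regrets under Unknown Interventions

Sections 3.1–3.3 concern linear Gaussian models.

### 3.1 Certifying Invariance

In this subsection $G$ may have any number of latent vertices, and these may be targets.

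A *regression* is a pair $\alpha=(j\mid P)$ with response $j\in\mathbb V$ and regressors $P\subseteq\mathbb V\setminus\{j\}$. Put $S_\alpha=P\cup\{j\}$. Its standardized residual at client $k$ is
$$r^k_\alpha=\frac{X_j-\mathbb E_k[X_j\mid X_P]}{\sqrt{\operatorname{Var}_k(X_j\mid X_P)}}=\sum_{i\in S_\alpha}b^k_\alpha(i)X_i .$$
We call $\alpha$ *full* at $k$ if all these coefficients are nonzero. We call it *invariant* for clients $(k,l)$ if $b^k_\alpha=b^l_\alpha$, that is, if the two conditional distributions coincide.

Set $v_k(i,S)=\exp(2g_k(i,S))$ for $i\in S$, and $v_k(i,S)=0$ otherwise. For $i\in S$ this is the variance inflation factor $\Sigma^k_{ii}\,((\Sigma^k_S)^{-1})_{ii}$. Block inversion gives $(\Sigma^k_{S_\alpha})^{-1}=(\Sigma^k_P)^{-1}+b^k_\alpha b_\alpha^{k\top}$, with the first term padded by zeros. Hence
$$w_k(i,\alpha):=v_k(i,S_\alpha)-v_k(i,P)=\Sigma^k_{ii}\;b^k_\alpha(i)^2.\tag{2}$$
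Regrets thus reveal each squared coefficient up to the unknown factor $\Sigma^k_{ii}$. In particular, they reveal which regressions are full.

**Theorem 3.1 (Ratio test).** *Let the parameter be generic and let $k\neq l$. Let $\alpha\ne\alpha'$ be full at both $k$ and $l$, and let $i\in S_\alpha\cap S_{\alpha'}$. Then*
$$w_k(i,\alpha)\,w_l(i,\alpha')=w_l(i,\alpha)\,w_k(i,\alpha')\tag{3}$$
*if and only if both $\alpha$ and $\alpha'$ are invariant for $(k,l)$.*

One scale-free equation therefore certifies that two entire conditional distributions are unchanged. We call a regression *certified* for $(k,l)$ if it takes part in an instance of (3).

Dropping regressors with zero coefficients reduces every invariance question to one about a full regression. A full invariant regression is *isolated* if it shares no variable with any other full invariant regression. An observed variable is *stable* if it is the response of some invariant regression. Both notions refer to a fixed pair of clients.

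**Corollary 3.2.** *For a generic parameter and any pair of clients, the certified regressions are exactly the full invariant regressions that are not isolated. At most $d$ are isolated. None is isolated if the interventions are parametric and every stable variable is adjacent in $G$ to another stable variable.*

When the last condition holds for all pairs, regrets answer every independence and invariance query made by pooled-data algorithms for latent confounding, such as that of Jaber et al. (2020).

### 3.2 The Regret Equivalence Class

From now on there are no latent variables. Equation (3) cancels scales between two clients. Scales can also cancel around longer cycles of clients, which motivates the next definition.

**Definition 3.1 (Visibility).** For $i\in\mathbb V$, let $\Gamma_i$ be the following bipartite graph. One side consists of the clients. The other consists of $i$ and its children in $G$. Client $k$ is joined to variable $j$ when $k\in N_j$. The baseline mechanism of $j$ is *visible* at the clients in
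$$N_j^*=\{k\in N_j:\ \text{the edge }\{k,j\}\text{ lies on a cycle of }\Gamma_i\text{ for some }i\in Fa_j\}.$$
The *reduction* $F^*$ is the federation with the same graphs as $F$ and with each $N_j$ replaced by $N^*_j$.

**Definition 3.2 (Regret equivalence).** Two federations $F,F'$ on the same variables and clients are *regret equivalent* if:

1. $G_k$ and $G'_k$ are Markov equivalent for every $k$;
2. $N^*_j=N'^*_j$ for every $j$;
3. every edge $i-j$ with $N_i^*\ne N_j^*$ has the same direction in $G$ and $G'$.

Let $\mathcal R(F)$ be the set of regret profiles that $F$ produces at generic parameters.

**Theorem 3.3 (Characterization of the regret equivalence class).**

*(a) If $F$ and $F'$ are not regret equivalent, then $\mathcal R(F)\cap\mathcal R(F')=\emptyset$.*

*(b) If they are regret equivalent, then $\mathcal R(F)=\mathcal R(F')$. Moreover, for every generic parameter of $F$ there are a generic parameter of $F'$ and invertible diagonal matrices $D_k$ such that $\Sigma'^k=D_k\Sigma^kD_k$ for all $k$.*

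Part (a) says that regrets identify the class. Part (b) says that no protocol can refine it. Indeed, Gaussian BIC differences are unchanged when the columns of a dataset are rescaled. Any protocol that accesses the data only through such differences therefore has the same transcript distribution under the two parameters. This holds for all sample sizes and any number of rounds, with or without privacy.

We can now quantify the cost of federation. Call graphs $(G',G'_1,\dots,G'_K)$ *compatible* with a profile, or with pooled data $(\Sigma^1,\dots,\Sigma^K)$, if some federation with these graphs produces that object at a generic parameter.

**Corollary 3.4.** *For generic parameters:*

*(a) The graphs compatible with the regrets of $F$ are exactly those compatible with pooled data from $F^*$.*

*(b) Suppose that Assumption 2.1 holds and that, at every client other than $o$, each non-target is adjacent in $G$ to another non-target or shares a parent with one. Then the same graphs are compatible with the regrets of $F$ and with pooled data from $F$.*

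*(c) Suppose that $G$ is connected, $d\ge3$, one client is observational, and each other client targets each variable independently with probability $p$. Whichever edges the interventions delete, regrets identify $G$ uniquely with probability at least $1-d^2\big(1-p(1-p)^2\big)^{K-1}$.*

The condition on non-targets in (b) holds, for example, if each variable has more neighbours than any client has targets. By (c), $O(\log d)$ clients suffice for fixed $p\in(0,1)$. With parametric interventions, the $\Phi$-CPDAG remains the observational CPDAG however many clients take part.

### 3.3 Algorithm and Privacy Guarantees

**Definition 3.3 (Regret CPDAG).** The *regret CPDAG* of $F$ has the skeleton of $G$. An edge is directed when it has the same direction in $G'$ for every $F'$ that is regret equivalent to $F$.

Suppose that $G$ has in-degree at most a known $s\ge1$. In the algorithm **Ratio-PERI**, each client sends the $q\le d^{s+2}$ values $g_k(i,S)$ with $|S|\le s+2$. The server then proceeds as follows.

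1. Recover the skeleton and v-structures of each $G_k$ from the conditional independences of order at most $s$.
2. For every pair of clients, apply (3) to the regressions that are full at both and have at most $s$ regressors. Let $\hat N_j$ be the union of the pairs for which some regression with response $j$ is certified.
3. For each $(j\mid P)$ certified for $(k,l)$, consider each $x$ that is adjacent to $j$ in $G_k$ or $G_l$ and satisfies $\{k,l\}\not\subseteq\hat N_x$. Require $x\to j$ if $x\in P$, and $j\to x$ otherwise.
4. Consider the acyclic orientations of the union skeleton that contain these arrows and induce, on each client's skeleton, exactly that client's v-structures. Direct an edge if all these orientations agree on it.

For privacy we use sample-and-aggregate (Nissim et al., 2007). A client with $n$ records forms $m=\lfloor\sqrt n\rfloor$ disjoint batches of size $m$. On each batch it computes the Gaussian plug-in estimates of (1) and clips them to $[0,\log n]$, using $0$ when an estimate is undefined. It releases the averages over batches, each with independent Laplace noise of scale $q\log n/(m\epsilon)$. The server accepts an equation $w_k(i,\alpha)=0$, or an instance of (3), when its two sides differ by at most $n^{-1/10}$.

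**Theorem 3.5 (Correctness of Ratio-PERI).** *The release of each client is $\epsilon$-differentially private with respect to replacing one record. The server uses $K^2d^{O(s)}$ arithmetic operations. Under Assumption 2.1, for every generic parameter and every $\epsilon>0$, the output is the regret CPDAG with probability tending to one as $n\to\infty$.*

### 3.4 Categorical Data

Let $\mathcal R_{\rm cat}(F)$ be the set of profiles that $F$ produces with arbitrary finite alphabets, common to the clients, and arbitrary conditional probability tables. Let $U_j$ be the set of clients that target no ancestor of $j$ in $G$, counting $j$ as its own ancestor. Define $U^*_j$ as follows.

- If $j$ has a parent, then $U_j^*=U_j$ when $|U_j|\ge2$, and $U_j^*=\emptyset$ otherwise.
- If $j$ is a root, then $U_j^*$ is the union of $U_c^*$ over the children $c$ of $j$.

**Theorem 3.6.** *We have $\mathcal R_{\rm cat}(F)=\mathcal R_{\rm cat}(F')$ if and only if $G_k$ and $G'_k$ are Markov equivalent for every $k$ and $U_j^*=U'^*_j$ for every $j$.*

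*Moreover, fix alphabets with at least two symbols. For almost all tables, $k\in U_j^*$ if and only if there are a client $l\ne k$ and a neighbour $x$ of $j$ in $G_k$ with $I_k(X_j;X_x)=I_l(X_j;X_x)$.*

In this model, regrets retain the unchanged marginals that Tian and Pearl (2001) exploit, apart from those of single variables. Invariances downstream of a target place no constraint on them.

## 4 Examples

**A triangle.** Let $G$ have edges $A\to B$, $A\to C$ and $B\to C$. One client is observational, and a second targets $B$ and deletes $A\to B$. Baldo and Assaad (2025) use this example to illustrate the loss relative to known targets, since the $\Phi$-CPDAG leaves $A-B$ undirected. Here $N_A^*=N_C^*=\{1,2\}$ and $N_B^*=\emptyset$, so Gaussian regrets identify $G$. The deciding fact is that
$$v_k(A,\{A,B,C\})-v_k(A,\{A,B\})$$
takes the same value at both clients.

**A chain.** Let $G$ be $A\to B\to C\to D$, with one observational client and one parametric intervention. The $\Phi$-CPDAG is undirected in every case. The other classes are as follows.

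| Target | Categorical regrets | Gaussian regrets | Pooled data |
|---|---|---|---|
| $A$ | $A-B-C-D$ | $A\to B\to C\to D$ | $A\to B\to C\to D$ |
| $B$ | $A-B-C-D$ | $A-B\to C\to D$ | $A\to B\to C\to D$ |
| $C$ | $A-B\to C\to D$ | $A-B\to C\to D$ | $A-B\to C\to D$ |
| $D$ | $A-B-C\to D$ | $A-B-C\to D$ | $A-B-C\to D$ |

**No observational client.** Let the only edges go from $A$ to $B$, $C$ and $D$. Three clients intervene parametrically on $\{A,B\}$, $\{A,C\}$ and $\{A,D\}$. Any two clients share just one mechanism, so their regrets orient nothing. With all three, $\Gamma_A$ contains a cycle of length six and Gaussian regrets identify $G$. Pairwise comparisons are therefore insufficient in general.

## 5 Discussion and Conclusion

For linear Gaussian data, exchanging regrets in place of data costs exactly the shared mechanisms that lie on no cycle of the graphs $\Gamma_i$. Since regrets do not depend on units, the same orientations can be learned from sites whose measurements were never harmonized. The result also bears on confidentiality. Under the condition of Corollary 3.4(b), Step 2 of Ratio-PERI recovers the targets of every intervening client. Record-level differential privacy therefore does not conceal a site's policies.

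The analysis has limitations. Genericity treats each intervention as a fresh mechanism. It excludes interventions that keep some coefficients exactly, and identical interventions at different clients. Theorem 3.5 gives pointwise consistency and no uniform sample bound, and we have not evaluated the algorithm empirically. With latent variables we characterize the certified invariances, but not the full equivalence class. Finally, the equality of models in Theorem 3.6 uses unrestricted alphabets and tables, and more may be identifiable when these are restricted.

## A Proofs

### A.1 The ratio test

In this subsection latent vertices are allowed and the parameter is generic. Fix a client $k$, whose index we suppress, and a vertex $x$. Put
$$a=\operatorname{Cov}(X,\eta_x),\qquad c_S=a_S^\top\Sigma_S^{-1}a_S=\operatorname{Var}\big(\mathbb E[\eta_x\mid X_S]\big).$$
Each $c_S$ is a rational function of the parameter over $\mathbb Q$. It is defined whenever the diagonal entries $m_j(j)$ are nonzero. For $\alpha=(j\mid P)$, orthogonal projection gives
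$$\mathbb E[\eta_x\mid X_{S_\alpha}]-\mathbb E[\eta_x\mid X_P]=\operatorname{Cov}(\eta_x,r_\alpha)\,r_\alpha,\qquad c_{S_\alpha}-c_P=\operatorname{Cov}(\eta_x,r_\alpha)^2.\tag{4}$$
We say that $\alpha$ *avoids* $x$ at $k$ if this covariance is zero.

*Perturbing $x$* means dividing this client's mechanism for $x$ by $\sqrt{1+\tau}$, for $\tau$ near $0$. The covariance becomes $\Sigma(\tau)=\Sigma+\tau aa^\top$, so
$$\det\Sigma(\tau)_S=(1+\tau c_S)\det\Sigma_S.\tag{5}$$
Let $G_k^x$ be $G_k$ with a new root $\xi$ and the edge $\xi\to x$.

**Lemma A.1.** *For $S,S'\subseteq\mathbb V$, the following are equivalent:*

1. *$c_S=c_{S'}$;*
2. *$T=S\cap S'$ d-separates $\xi$ from $S\triangle S'$ in $G_k^x$;*
3. *$\mathbb E[\eta_x\mid X_S]=\mathbb E[\eta_x\mid X_{S'}]$.*

*Proof.* Clearly 3 implies 1.

Assume 2. Write $\eta_x=(\xi+\xi')/\sqrt2$ with $\xi,\xi'$ independent standard Gaussians. Then $(\xi,X)$ is Markov to $G_k^x$, so $\mathbb E[\xi\mid X_S]=\mathbb E[\xi\mid X_T]=\mathbb E[\xi\mid X_{S'}]$. Since $\mathbb E[\eta_x\mid X_Q]=\sqrt2\,\mathbb E[\xi\mid X_Q]$ for every $Q$, statement 3 follows.

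Now assume that 2 fails. Recall that d-connection given $T$ is equivalent to the existence of a walk whose colliders all lie in $T$ and whose non-colliders all lie outside $T$. Take a shortest such walk from $\xi$ to $S\triangle S'$. It meets $S\triangle S'$ only at its last vertex $y$, and we may assume $y\in S$.

Keep only the edges of this walk. By completeness of d-separation, some linear Gaussian model on the resulting graph has $\operatorname{Cov}(\xi,X_y\mid X_T)\ne0$. Absorb $\xi$ into the noise of $x$. This gives a parameter for $G_k$ whose edge coefficients vanish off the walk. At this parameter $\operatorname{Cov}(X,\xi)$ is a multiple of $\operatorname{Cov}(X,\eta_x)$, so $\operatorname{Cov}(\eta_x,X_y\mid X_T)\ne0$.

The other vertices of $S\triangle S'$ differ from $x$ and have no remaining edges. Hence $c_S=c_{T\cup\{y\}}>c_T=c_{S'}$ at this parameter. The rational function $c_S-c_{S'}$ is thus not identically zero, and 1 fails at generic parameters. ∎

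Applied to $S_\alpha$ and $P$, the lemma shows that $(j\mid P)$ avoids $x$ at $k$ exactly when $P$ d-separates $\xi$ from $j$ in $G_k^x$. Considering the paths $\xi\to j$, $\xi\to x\to j$ and $\xi\to x\leftarrow j$ gives the following.

**Lemma A.2.** *Suppose that $(j\mid P)$ avoids $x$ at $k$. Then $x\ne j$. If $x$ is adjacent to $j$ in $G_k$, then $x\in P$ if and only if $x\to j$.*

The next lemma is the key step.

**Lemma A.3 (Parity).** *Let $\alpha\ne\alpha'$ be full at $k$, and let $i\in S_\alpha\cap S_{\alpha'}$. If $w_k(i,\alpha)/w_k(i,\alpha')$ is constant when $x$ is perturbed, then both regressions avoid $x$ at $k$.*

*Proof.* Write $\alpha=(j\mid P)$, $\alpha'=(j'\mid P')$, $S=S_\alpha$ and $S'=S_{\alpha'}$. Block inversion gives $(\Sigma_S^{-1})_{ij}=b_\alpha(i)b_\alpha(j)$ and $(\Sigma_S^{-1})_{jj}=b_\alpha(j)^2$. By Cramer's rule,
$$b_\alpha(i)^2=\frac{\big(\det\Sigma_{P,\,S\setminus\{i\}}\big)^2}{\det\Sigma_P\,\det\Sigma_S}.$$
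Under the perturbation, the numerator is the square of a polynomial in $\tau$. This polynomial is nonzero because $\alpha$ is full. The same holds for $\alpha'$. By (2), (5) and the hypothesis,
$$\frac{(1+\tau c_{P})(1+\tau c_{S})}{(1+\tau c_{P'})(1+\tau c_{S'})}$$
is a nonzero constant times the square of a rational function. Its zeros and poles therefore have even order. So every nonzero value occurs an even number of times among $c_P,c_S,c_{P'},c_{S'}$. As there are four numbers, the same is true of zero.

Suppose that $\alpha$ does not avoid $x$, so that $c_P<c_S$. Since $c_{P'}\le c_{S'}$, parity forces $c_P=c_{P'}$ and $c_S=c_{S'}$. Lemma A.1 and (4) then give
$$\operatorname{Cov}(\eta_x,r_\alpha)\,r_\alpha=\operatorname{Cov}(\eta_x,r_{\alpha'})\,r_{\alpha'}\ne0 .$$
Hence $b_\alpha=\pm b_{\alpha'}$, and fullness gives $S=S'$. The response is the only variable in $S$ correlated with the residual, so $j=j'$. This contradicts $\alpha\ne\alpha'$. The argument for $\alpha'$ is symmetric. ∎

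For clients $k\ne l$, put $\Delta=\Phi^k\cup\Phi^l$. If $x\in\Delta$, perturbing $x$ at one of these two clients leaves the other unchanged.

**Lemma A.4.** *A regression $\alpha=(j\mid P)$ is invariant for $(k,l)$ if and only if it avoids every $x\in\Delta$ at both clients.*

*Proof.* If $\alpha$ is invariant, its two residual variances agree at a generic parameter, and hence identically. By (5), perturbing $x\in\Delta$ at one client multiplies that client's residual variance by $(1+\tau c_{S_\alpha})/(1+\tau c_P)$. Thus $c_{S_\alpha}=c_P$.

Conversely, at each client $b_\alpha=\sum_y\operatorname{Cov}(r_\alpha,\eta_y)\,m_y$. If $\alpha$ avoids $\Delta$ at both clients, then $b^k_\alpha$ and $b^l_\alpha$ lie in the span of the shared mechanisms $m_y$, $y\notin\Delta$. A linear form with coefficient vector $\sum_{y\notin\Delta}\lambda_ym_y$ has variance $\sum\lambda_y^2$ at both clients.

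Put $e^k=b^k_\alpha/b^k_\alpha(j)$ and define $e^l$ likewise. Write $V_k(e)=e^\top\Sigma^ke$. Among vectors supported on $S_\alpha$ with $j$-th entry $1$, the unique minimizer of $V_k$ is $e^k$, and that of $V_l$ is $e^l$. Therefore
$$V_k(e^k)\le V_k(e^l)=V_l(e^l)\le V_l(e^k)=V_k(e^k).$$
Equality holds throughout. So $e^k=e^l$ and the residual variances agree. ∎

**Proof of Theorem 3.1.** If both regressions are invariant, (3) follows from (2).

Conversely, if (3) holds at a generic parameter, it holds identically. Perturb any $x\in\Delta$ at client $k$. The ratio $w_l(i,\alpha)/w_l(i,\alpha')$ is unchanged, so the ratio at $k$ is constant. By Lemma A.3, both regressions avoid $x$ at $k$. The same holds at $l$, and Lemma A.4 applies. ∎

**Proof of Corollary 3.2.** The first claim restates Theorem 3.1. Isolated regressions have disjoint nonempty variable sets, so there are at most $d$ of them.

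For the last claim we use the following fact. If two vertices are d-separated by some set of observed vertices, then they are d-separated by their other observed ancestors (Richardson and Spirtes, 2002, Theorem 4.2). Here $G_k=G_l=G$. Apply the fact to $\xi$ and a stable variable in $G^x$, for each $x\in\Delta$. By Lemmas A.1 and A.4, the regression of a stable variable on its observed proper ancestors is invariant.

Let $i\to j$ join two stable variables. Let $\alpha_i$ and $\alpha_j$ be these ancestral regressions, with zero coefficients dropped. By faithfulness, $\alpha_j$ retains $i$. A full invariant regression with response $i$ differs from at least one of $\alpha_i,\alpha_j$ and shares $i$ with it. One with response $j$ either differs from $\alpha_j$ and shares $j$ with it, or equals $\alpha_j$ and shares $i$ with $\alpha_i$. None is isolated. ∎

### A.2 The regret equivalence class

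Write $F\approx F'$ if the tuples of covariance matrices that they produce at generic parameters coincide up to an invertible diagonal rescaling at each client. This relation is transitive, and it implies $\mathcal R(F)=\mathcal R(F')$.

The next lemma uses the principle, familiar from rank-one matrix completion (Király et al., 2015), that an entry on no cycle is unconstrained.

**Lemma A.5 (Reduction).** *We have $F\approx F^*$, and the visible sets of $F^*$ are again $N_j^*$.*

*Proof.* Let $k\in N_j\setminus N^*_j$, and let $F^-$ be $F$ with $j$ added to $\Phi^k$. This change destroys no cycle of any $\Gamma_i$, so it preserves all visible sets. By induction, it suffices to prove $F\approx F^-$. If $N_j=\{k\}$, the two parameterizations are the same, so assume $|N_j|\ge2$.

For each $i\in Fa_j$, the edge $\{k,j\}$ is a bridge of $\Gamma_i$. Let $C_i$ be the set of clients in the component of $k$ after this bridge is deleted. Take a parameter $\theta$ of $F$ and nonzero numbers $t=(t_i)_{i\in Fa_j}$. Let $E_l$ be the diagonal matrix whose $i$-th entry is $t_i$ if $i\in Fa_j$ and $l\in C_i$, and is $1$ otherwise. Multiply every mechanism of each client $l$ by $E_l$. This replaces $\Sigma^l$ by $E_l^{-1}\Sigma^lE_l^{-1}$.

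If $j'\ne j$ and $i\in Fa_j\cap Fa_{j'}$, the clients in $N_{j'}$ are connected through $j'$ in $\Gamma_i$. They lie all inside or all outside $C_i$, so they still share their mechanism for $j'$. The clients in $N_j\setminus\{k\}$ lie in no $C_i$, so they keep $m_j$. Client $k$ now uses $E_km_j$. We have obtained a parameter $\theta^-$ of $F^-$.

Conversely, take any $\theta^-$ with nonzero entries. Define $t_i$ as the ratio of the $i$-th entries of client $k$'s mechanism and the baseline mechanism for $j$. Multiplying by the matrices $E_l^{-1}$ then recovers $\theta$. Thus $(\theta,t)\mapsto\theta^-$ is birational over $\mathbb Q$, between lists of equal length, and one list is algebraically independent if and only if the other is. Every generic $\theta$ extends to an algebraically independent $(\theta,t)$, which completes the proof. ∎

The next lemma adapts the covered-edge argument of Chickering (1995), used for interventions by Mascaro and Castelletti (2023).

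**Lemma A.6 (Reversal).** *Suppose that $G_k$ and $G'_k$ are Markov equivalent for all $k$, and that $N_j=N'_j$ for all $j$. Suppose also that $N_i=N_j$ whenever $G$ and $G'$ disagree on the edge $i-j$. Then $F$ and $F'$ produce the same tuples of covariance matrices at generic parameters. They also produce the same tuples of categorical distributions.*

*Proof.* We transform $(G_k)_k$ into $(G'_k)_k$. At every stage, the clients in $N_j$ share their parent set and mechanism for $j$. The intermediate client DAGs need not have an acyclic union.

If the current $G_k$ differs from $G'_k$, it has a covered edge $i\to j$ that is reversed in $G'_k$. Then $N_i=N_j$. Put $C=N_j$ if $k\in N_j$, and $C=\{k\}$ otherwise. The clients in $C$ are exactly the users of client $k$'s mechanism for $i$, and also exactly the users of its mechanism for $j$. At each of them the edge is covered and disagrees with $F'$. Reverse it at all of them. This removes disagreements and creates none, so the process terminates.

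It remains to replace the two mechanisms without changing any distribution. For categorical tables, use Bayes' rule. For Gaussian mechanisms, put $u=m_i(i)$ and $z=m_j(i)$, and set
$$m'_i=\frac{u\,m_i+z\,m_j}{\sqrt{u^2+z^2}},\qquad m'_j=\frac{u\,m_j-z\,m_i}{\sqrt{u^2+z^2}}.$$
This rotation preserves $m_im_i^\top+m_jm_j^\top$. Since $m'_j(i)=0$, the supports match the reversed edge.

Finally, $z/u=m'_i(j)/m'_j(j)$. So the rotation, and hence each old entry, is algebraic over the field generated by the new entries. The number of entries is unchanged, so genericity is preserved. The reverse inclusion follows by exchanging $F$ and $F'$. ∎

**Proof of Theorem 3.3.** (b) The federations $F^*$ and $F'^*$ satisfy the hypotheses of Lemma A.6. With Lemma A.5, this gives $F\approx F^*\approx F'^*\approx F'$.

(a) Suppose that the two sets of profiles intersect. By Lemma A.5, we may assume $F=F^*$ and $F'=F'^*$. Let $\theta$ and $\theta'$ be generic parameters with the same profile. By (1) and faithfulness, condition 1 holds.

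Fix $j$ and $k\in N'_j$. Some $\Gamma'_i$ contains a cycle
$$k_1,\ j_1,\ k_2,\ j_2,\ \dots,\ k_r,\ j_r,\ k_1$$
with $k_1=k$, $j_1=j$ and $r\ge2$. Let $\alpha_t=(j_t\mid Pa'_{j_t})$ and $\alpha_0=\alpha_r$. At $\theta'$, for $l\in N'_{j_t}$, the regression $\alpha_t$ is full at $l$, and (2) gives $w_l(i,\alpha_t)=\Sigma'^{\,l}_{ii}\,m'_{j_t}(i)^2$. Hence
$$\prod_{t=1}^r\frac{w_{k_t}(i,\alpha_t)}{w_{k_t}(i,\alpha_{t-1})}=1.\tag{6}$$
Both (6) and fullness are properties of the profile, so they also hold at $\theta$. By genericity, (6) is an identity in the parameters of $F$.

Work now in $F$, and perturb any $x\in\Phi^k$ at client $k$. No other client changes, so the factor of (6) with $t=1$ is constant. The regressions $\alpha_1$ and $\alpha_r$ have different responses. By Lemma A.3, $(j\mid Pa'_j)$ avoids $x$ at $k$.

Lemma A.2 first gives $j\notin\Phi^k$. Thus $N'_j\subseteq N_j$, and symmetry gives condition 2. The second part of Lemma A.2 then gives:

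> (∗) If $k\in N_j\setminus N_x$ and $x$ is adjacent to $j$ in $G_k$, then this edge has the same direction in $G$ and $G'$.

Suppose that $i\to j$ in $G$ and $j\to i$ in $G'$. If $k\in N_j$, the edge belongs to $G_k$, and (∗) forces $k\in N_i$. If $k\in N_i=N'_i$, the edge belongs to $G'_k$ and hence to the skeleton of $G_k$, and (∗) forces $k\in N_j$. So $N_i=N_j$, which is condition 3. ∎

**Proof of Corollary 3.4.** (a) If $F'$ produces the profile of $F$ at a generic parameter, the two are regret equivalent. By Lemma A.6, $F'^*$ then produces the generic covariances of $F^*$, and it has the same graphs as $F'$. Conversely, if $F'$ generically produces the covariances of $F^*$, then $\mathcal R(F')$ meets $\mathcal R(F^*)=\mathcal R(F)$. By Theorem 3.3, these sets are equal.

(b) Let $k\in N_j\setminus\{o\}$. By hypothesis, there are $j'\notin\Phi^k$ with $j'\ne j$ and some $i\in Fa_j\cap Fa_{j'}$. Then $k,j,o,j'$ is a cycle of $\Gamma_i$, so $k,o\in N^*_j$. Thus $N_j^*=N_j$ unless $N_j=\{o\}$, in which case the mechanism is not shared anyway. So $F$ and $F^*$ have the same parameterization, and (a) applies.

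(c) Take an edge $i-j$. Some third vertex $x$ is adjacent to one of its ends, say $i$. With probability $p(1-p)^2$, a given client $k\ne o$ targets $j$ but neither $i$ nor $x$. The four-cycle in (b) then gives $k\in N^*_i\setminus N^*_j$, so the direction of the edge is identified. Independence across clients and a union bound over edges give the claim. ∎

### A.3 The algorithm

**Proof of Theorem 3.5.** We first assume exact regrets. By Lemma A.5, we may regard them as coming from a generic parameter of $F^*$.

*Step 1.* Two nonadjacent vertices of $G_k$ are d-separated by the parents of one of them. An unshielded triple is a v-structure exactly when its middle vertex is absent from a set separating its ends. The required independences are equations $w_k(i,(j\mid P\cup\{i\}))=0$ with $|P|\le s$. So Step 1 is correct.

*Step 2.* Suppose that $(j\mid P)$ is certified for $(k,l)$. Apply Theorem 3.1 and Lemma A.4 to $F^*$. At both clients, the regression avoids every $x$ with $\{k,l\}\not\subseteq N^*_x$. Lemma A.2 gives $k,l\in N_j^*$.

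Conversely, let $k\in N^*_j$ and take a cycle of some $\Gamma_i$ through the edge $\{k,j\}$.

- If $k\ne o$, let $l=o$ and let $j'$ be the other neighbour of $k$ on the cycle.
- If $k=o$, let $l$ be the other neighbour of $j$ on the cycle, and let $j'$ be the other neighbour of $l$.

In both cases $k,l\in N_j\cap N_{j'}$ and $i\in Fa_j\cap Fa_{j'}$. So $(j\mid Pa_j)$ is certified for a pair that contains both $k$ and $o$. Hence $\hat N_j=N^*_j$.

*Step 3.* The required arrows are correct by Lemma A.2, and each joins vertices with different visible sets. Conversely, take an edge $x-j$ of $G$ and $k\in N_j^*\setminus N_x^*$. The pair just constructed contains $o$, and $G_o=G$, so this edge receives an arrow.

*Step 4.* Conditions 1 and 3 show that the DAG of every equivalent federation is among the orientations considered. Conversely, let $G'$ be such an orientation. Let $G'_k$ be its restriction to the skeleton of $G_k$, and put $N'_j=N_j^*$.

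We check that this defines a federation. Let $x\to j$ in $G'$ and $k\in N^*_j$. Either $x\to j$ in $G$, or $j\to x$ in $G$ and $N^*_x=N^*_j$. In both cases the edge is in the skeleton of $G_k$, as required. Lemma A.6 and Theorem 3.3 now show that this federation is regret equivalent to $F$.

*Running time.* Steps 1–3 take $K^2d^{O(s)}$ operations. The constraints of Step 4 are required arrows and forbidden colliders. Their satisfiability can be decided by sink elimination, as in Dor and Tarsi (1992). Repeatedly delete a vertex that has no required arrow to a remaining vertex and is not the centre of a forbidden collider with both ends remaining.

If a solution exists, the last remaining vertex in its topological order can always be deleted. If all vertices are deleted, the reverse deletion order gives a solution. Testing both directions of each edge therefore takes $K\,d^{O(1)}$ operations.

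*Privacy.* Replacing one record changes at most one batch. The vector of averages thus has $\ell_1$-sensitivity at most $q\log n/m$, and the Laplace mechanism applies (Dwork et al., 2006).

*Consistency.* By Gaussian concentration, each batch covariance is within $n^{-1/5}$ of $\Sigma^k$, except with probability $O(\exp(-\kappa n^{1/10}))$ for some $\kappa>0$. The quantities (1) are locally Lipschitz in $\Sigma^k$, and the noise scale is $o(n^{-1/5})$. By a union bound, all released values have error $O(n^{-1/5})$ with probability tending to one.

The server tests finitely many smooth functions of these values. Those whose true value is zero are then $O(n^{-1/5})$, and the others converge to nonzero constants. For large $n$, the threshold $n^{-1/10}$ therefore decides every test correctly. ∎

### A.4 Categorical data

**Proof of Theorem 3.6.** *Identification and necessity.* Let $x\to y$ be an edge of $G_k$ and let $l\ne k$. We claim that $I_k(X_x;X_y)=I_l(X_x;X_y)$ for all tables if and only if $k,l\in U_y$.

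If $k,l\in U_y$, the ancestors of $y$ have the same joint law at both clients. Otherwise, take a shortest directed path in $G$ from $\Phi^k\cup\Phi^l$ to $y$, and call its first vertex $z$. The later vertices of the path have shared mechanisms. Let interior vertices copy their predecessors, and let all variables off the path be independent fair bits. There are three cases.

- If $z=y$, let $y$ copy $x$ at client $k$ and be constant at client $l$.
- If $x$ is the predecessor of $y$ on the path, let $y$ copy $x$. Let $z$ be a fair bit at $k$ and constant at $l$.
- Otherwise $x$ is off the path, by minimality. Let $y$ be the product of $x$ and the predecessor of $y$. Let $z$ equal $1$ at $k$ and $0$ at $l$.

In each case the two mutual informations are $\log2$ and $0$, which proves the claim. Their difference is continuous on all tables and analytic on positive tables. It is therefore nonzero almost everywhere unless $k,l\in U_y$.

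By definition, $k\in U_j^*$ exactly when $j$ is an end of some edge $x\to y$ with $k,l\in U_y$ for some $l\ne k$. Any such edge belongs to $G_k$. This proves the second statement of the theorem.

It also shows that the linear identities valid on $\mathcal R_{\rm cat}(F)$ determine the sets $U^*_j$. They determine the client MECs as well, by (1) and completeness of d-separation (Meek, 1995). This proves necessity.

*Sufficiency.* Let $F^\circ$ be $F$ with each $N_j$ replaced by its subset $U_j^*$. Clearly $\mathcal R_{\rm cat}(F)\subseteq\mathcal R_{\rm cat}(F^\circ)$. For the reverse inclusion, take tables $p_j^k$ for $F^\circ$. We construct a model of $F$ with variables $Y_j=(Z_j,T_j)$, where $T_j\in\{0,\dots,K\}$ is a tag.

For a root $j$ of $G$, let $Z_j=(Z_j^1,\dots,Z_j^K)$ with $Z_j^k\sim p_j^k$. The coordinates indexed by $U_j^*$ are copies of one draw, and all other draws are independent. The tag is $0$ in the baseline mechanism and $k$ under an intervention by client $k$.

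For a non-root $j$, *acting as $k$* means drawing $Z_j$ from $p_j^k$. In doing so, a root parent $i$ is read as $Z_i^k$, and any other parent as $Z_i$. The mechanisms are as follows.

- An intervention by client $k$ acts as $k$ and sets $T_j=k$.
- The baseline mechanism sets $T_j=\max_{i\in Pa_j}T_i$. It acts as $T_j$ if $T_j>0$. Otherwise it acts as a fixed member of $U_j$, or as any fixed client if $U_j$ is empty.

By induction along $G$, at client $k$ we have $T_j=0$ if $k\in U_j$, and $T_j=k$ otherwise. Suppose that a mechanism at client $k$ acts as some $l\ne k$. Then $k,l\in U_j^*$, so $p_j^l=p_j^k$ and $Z_i^l=Z_i^k$ for every root parent $i$. Thus every non-root mechanism at client $k$ effectively acts as $k$.

At that client, each $Y_j$ is therefore a one-to-one function of the original $X_j$ and of noise independent of everything else. The entropies of these noises cancel in $R_k(H)$. Hence $\mathcal R_{\rm cat}(F)=\mathcal R_{\rm cat}(F^\circ)$.

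Finally, let $F$ and $F'$ satisfy the conditions of the theorem. An edge $i\to j$ in $G$ implies $U_j^*\subseteq U_i^*$, and likewise for $G'$. So $U_i^*=U_j^*$ on every edge where $G$ and $G'$ disagree. Lemma A.6 applies to $F^\circ$ and $F'^\circ$, and gives $\mathcal R_{\rm cat}(F)=\mathcal R_{\rm cat}(F')$. ∎
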